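\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[margin=.9in]{geometry}
\usepackage{amsfonts,amsmath,amssymb}
\usepackage{cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\0}{\mathbf{0}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\qed}{\hfill\rule{.08in}{.08in}\medskip}

\title{On the Global Stability of a Bi-Virus Model over a Shared Directed Network: A Sharp Within-Group Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study two competing SIS viruses that share a strongly connected, weighted, directed contact network and have positive infection and healing rates depending on both the virus and the group. Suppose that each virus can persist alone and that their infection-to-healing ratios differ in some group. Under an explicit lower bound on within-group transmission, we show that the signs of two invasion rates determine the global dynamics: either one virus excludes the other, or a unique coexisting equilibrium attracts every state in which both are present. The bound is sharp as a condition valid on all networks. Among systems in which every group has at least a fraction $\alpha\in(0,1)$ of its contacts with itself and all ratios are at least $R>1$, the classification always holds if and only if $\alpha(2R-1)^2\ge1$. Below this threshold there are systems with arbitrarily many stable equilibria.
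\end{abstract}

\section{Introduction}

Networked susceptible-infected-susceptible (SIS) models describe an infection, a product or an opinion that circulates among groups of individuals and leaves no lasting immunity. For one virus, the sign of a single eigenvalue decides the long-run behavior \cite{LY}. When two viruses compete for the same individuals \cite{CHL,PBRF,SS}, one would like an equally simple rule. The natural candidate is to let each virus settle alone and to test whether the other can invade it.

Liu et al.\ \cite{Liu16,Liu19} analyzed the bi-virus model over directed graphs. They obtained global convergence when at least one virus is too weak to persist alone \cite[Theorems 1 and 3]{Liu16}. When both can persist, their stability theorem for epidemic states \cite[Theorem 6]{Liu16} is local, and it requires a common graph and rates that do not vary over the network.

Much of the later work rests on the monotonicity of the model \cite{SMX,DME,YAL}. Ye, Anderson and Liu \cite{YAL} proved that, for generic parameters, almost every trajectory converges to some equilibrium. They also obtained global exclusion when the infection-to-healing ratios of one virus dominate those of the other on every arc, and computed the equilibria for two groups. For undirected graphs with homogeneous rates, Doshi, Mallick and Eun \cite{DME} give a classification by invasion thresholds, without uniqueness of the coexisting equilibrium. Existence of such equilibria is studied in \cite{JGPSJ}. In general the invasion test does not determine the outcome: both single-virus states may be stable \cite{YAL}, and there may be several stable coexisting equilibria \cite{AY}.

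In this paper, we keep the common directed graph of \cite[Theorem 6]{Liu16}, allow it to be weighted, and give each virus its own infection and healing rate in each group. Each virus may then be the stronger one in a part of the network, and the two may coexist. Our first contribution, in Section~\ref{equilibria}, is that the invasion test determines the global dynamics, and the coexisting equilibrium is unique, provided that within-group transmission exceeds an explicit level and the two viruses do not have identical ratios. It suffices, for instance, that in every group the within-group infection rate of each virus be at least its healing rate. No symmetry or genericity is needed, and every initial state is covered. To our knowledge, no such classification was available on directed networks of arbitrary size when neither virus dominates. Our second contribution, in Section~\ref{sharp}, is that the level cannot be lowered. Section~\ref{sense} gives the sensitivity of the coexisting equilibrium.

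The plan of the proof is to show that \emph{every} coexisting equilibrium is linearly stable. He and Ni \cite{HN} used this plan for Lotka--Volterra competition with diffusion, and Chen et al.\ \cite{CSSW} used it for patch models. Their estimates rely on symmetric or cycle-balanced dispersal; see \cite{BL} for nonsymmetric dispersal with one small dispersal rate. Earlier, Campbell \cite{Campbell} proved a statement of the same kind for two alleles under haploid soft selection, whose equilibrium equations correspond to ours in the limit where no susceptible individuals remain. The concavity of $p(1-p)$, familiar in that setting, is our starting point. The new step is a maximum principle for a family of quadratic polynomials which also accounts for changes in the susceptible fraction.

\subsection{Notation}

We write $[n]=\{1,\ldots,n\}$, and $\0$, $\1$ and $I$ for the zero vector, the all-ones vector and the identity matrix. Between vectors or matrices, $\ge$ is the entrywise order, $a>b$ means $a\ge b$ and $a\ne b$, and $a\gg b$ means strict inequality in every entry. The diagonal matrices built from vectors $x^k$, $\bar x^k$ and $z$ are $X^k$, $\bar X^k$ and $Z$. The largest real part of an eigenvalue of $M$ is $s(M)$, and $M$ is \emph{Hurwitz} if $s(M)<0$. A \emph{Metzler} matrix is a square matrix with no negative entry off the diagonal.

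\subsection{Preliminaries}

Two classical results will be used throughout.

\begin{lemma}\label{pf}
{\rm (Chapters 2 and 6 of \cite{BP})}
Let $M$ be an irreducible Metzler matrix.
\begin{itemize}
\item[(a)] There is a vector $v\gg\0$ with $Mv=s(M)v$.
\item[(b)] For $v\gg\0$, the relations $Mv<\0$, $Mv=\0$ and $Mv>\0$ imply $s(M)<0$, $s(M)=0$ and $s(M)>0$, respectively.
\item[(c)] If $\hat M>M$, then $s(\hat M)>s(M)$.
\item[(d)] If $M$ is Hurwitz, then $M^{-1}\ll0$.
\end{itemize}
\end{lemma}

\begin{lemma}\label{single}
{\rm (\cite{LY}; see also Propositions 3--5 of \cite{Liu16})}
Let $D$ be positive diagonal and $B$ nonnegative and irreducible, and consider $\dot z=(-D+(I-Z)B)z$ on $[0,1]^n$. If $s(-D+B)\le0$, then all trajectories converge to $\0$. Otherwise there is exactly one nonzero equilibrium $z^*$. It satisfies $\0\ll z^*\ll\1$, is asymptotically stable, and attracts every nonzero initial state.
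\end{lemma}

\section{The Bi-Virus Model}\label{model}

Let $x^k_i$ be the fraction of group $i\in[n]$, $n>1$, that carries virus $k\in[2]$, and let $z=x^1+x^2$. The model of \cite{Liu16} is
\begin{equation}\label{sys}
\dot x^k=\left(-D^k+(I-Z)B^k\right)x^k,\qquad k\in[2].
\end{equation}
We always take $D^k=\diag(\delta^k_i)$ positive diagonal and $B^k=[\beta^k_{ij}]$ nonnegative and irreducible. We abbreviate \eqref{sys} to $\dot x=f(x)$, where $x=(x^1,x^2)$ ranges over
$$\D=\{(x^1,x^2)\mid x^1\ge\0,\ x^2\ge\0,\ x^1+x^2\le\1\}.$$
Stability is understood relative to $\D$. Our structural hypothesis is that the viruses use the same contacts.

\begin{assumption}\label{shared}
There are an irreducible nonnegative matrix $A=[a_{ij}]$ with $A\1=\1$ and numbers $\beta^k_i>0$ such that $\beta^k_{ij}=\beta^k_ia_{ij}$ for all $i,j\in[n]$ and $k\in[2]$.
\end{assumption}
The normalization $A\1=\1$ costs nothing, since row sums can be absorbed into the $\beta^k_i$. With it, $a_{ii}$ is the fraction of the contacts of group $i$ that are internal, and the infection-to-healing ratios are
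$$r^k_i=\frac{\beta^k_i}{\delta^k_i}=\frac1{\delta^k_i}\sum_{j=1}^n\beta^k_{ij}.$$

Write $x\preceq y$ if $x^1\le y^1$ and $x^2\ge y^2$. If $J(x)$ is the Jacobian of $f$ and $\Sigma=\diag(I,-I)$, then
\begin{equation}\label{jacob}
M(x)=\Sigma J(x)\Sigma=
\begin{bmatrix}
(I-Z)B^1-D^1-\diag(B^1x^1)&\diag(B^1x^1)\\
\diag(B^2x^2)&(I-Z)B^2-D^2-\diag(B^2x^2)
\end{bmatrix}
\end{equation}
is Metzler on $\D$. The next lemma collects known consequences, none of which needs Assumption~\ref{shared}; see \cite{YAL,Smith} for (a) and (b), and \cite{DH} for results of type (c). We include the short proofs.

\begin{lemma}\label{mono}
The system \eqref{sys} has the following properties.
\begin{itemize}
\item[(a)] The set $\D$ is positively invariant, and the flow preserves $\preceq$ on $\D$. If $f(x(0))\succeq(\0,\0)$, then $x(t)$ is nondecreasing for $\preceq$ and converges to an equilibrium.
\item[(b)] For $t>0$ we have $z(t)\ll\1$, and $x^k(t)\gg\0$ unless $x^k(0)=\0$.
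\item[(c)] If $x_-\preceq x_+$ are distinct equilibria, then $\mathcal K=\{x\in\D\mid x_-\preceq x\preceq x_+\}$ contains an equilibrium whose Jacobian is not Hurwitz.
\end{itemize}
\end{lemma}

{\em Proof:}
For all small $\Delta>0$, the Euler map $\Phi(x)=x+\Delta f(x)$ keeps $x^1_i$, $x^2_i$ and $1-z_i$ nonnegative, and $I+\Delta M(x)\ge0$ on the convex set $\D$. Hence $\Phi$ maps $\D$ into itself and preserves $\preceq$. If $f(x)\succeq(\0,\0)$, the iterates of $x$ are nondecreasing. Letting $\Delta\to0$ gives (a).

The inequality $\frac{d}{dt}(1-z_i)\ge z_i\min_k\delta^k_i-(1-z_i)\sum_{k,j}\beta^k_{ij}$ gives $z(t)\ll\1$ for $t>0$. Then $x^k$ solves a linear system whose matrix is irreducible and Metzler for $t>0$, which gives (b).

For (c), note that $\Phi$ maps the compact convex set $\mathcal K$ into itself, so its fixed point index on $\mathcal K$ is $1$ \cite[Section 11]{Amann}. At an equilibrium $x$ with Hurwitz Jacobian, the nonnegative matrix $I+\Delta M(x)$ has spectral radius $1+\Delta s(M(x))<1$. Thus $\Phi$ is a contraction near $x$ in a suitable norm, and $x$ is an isolated fixed point of index $1$ relative to $\mathcal K$. If all equilibria in $\mathcal K$ were of this kind, additivity of the index would leave room for only one.
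\qed

By (b), each component $x^k$ of an equilibrium is either zero or strictly positive. An equilibrium is \emph{coexisting} if both are positive. At such a point $M(x)$ is irreducible.

Under Assumption~\ref{shared}, the equilibria of a single virus depend only on $A$ and on its vector of ratios $r\gg\0$. Let $e(r)$ be the nonzero equilibrium of Lemma~\ref{single} if there is one, and $e(r)=\0$ otherwise. Set
$$\bar x^1=e(r^1),\qquad \bar x^2=e(r^2),\qquad w=e\left(\min\{r^1,r^2\}\right),$$
where the minimum is entrywise. The vector $w$ bounds the total prevalence from below.

\begin{lemma}\label{floor}
Suppose that Assumption~\ref{shared} holds. Then $e(r)$ is nondecreasing in $r$, and every nonzero equilibrium of \eqref{sys} satisfies $z\ge w$.
\end{lemma}

{\em Proof:}
We first show that if $\0\ll z\le\1$ and $z_i\ge(1-z_i)r_i(Az)_i$ for all $i$, then $z\ge e(r)$. Write $e=e(r)$. If $\kappa=\max_je_j/z_j$ exceeded $1$, then at an index $i$ attaining it we would have
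$$e_i=(1-e_i)r_i(Ae)_i\le\kappa(1-e_i)r_i(Az)_i<\kappa(1-z_i)r_i(Az)_i\le\kappa z_i=e_i,$$
which is absurd. If $\hat r\ge r$ and $e(r)\ne\0$, then $e(\hat r)\gg\0$ by Lemmas~\ref{pf} and~\ref{single}, and the claim applies to $z=e(\hat r)$. It also applies, with $r=\min\{r^1,r^2\}$, to the total $z$ of a nonzero equilibrium, as one sees by adding the equations $x^k_i=(1-z_i)r^k_i(Ax^k)_i$.
\qed

We can now state the condition on within-group transmission.

\begin{assumption}\label{within}
For all $i\in[n]$ and $k\in[2]$,
\begin{equation}\label{cond}
\frac{\beta^k_{ii}}{\delta^k_i}\ \ge\ \frac{1-w_i}{(1+w_i)^2}.
\end{equation}
\end{assumption}
The left side of \eqref{cond} equals $a_{ii}r^k_i$. The right side is decreasing in $w_i$ and at most $1$. Since $e(R\1)=(1-1/R)\1$ for $R>1$, Lemma~\ref{floor} shows that either of the following implies Assumption~\ref{within}:
\begin{align}
&\beta^k_{ii}\ge\delta^k_i\quad\text{for all }i,k;\label{simple1}\\
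&r^k_i\ge R>1\ \text{ and }\ a_{ii}\ge(2R-1)^{-2}\quad\text{for all }i,k.\label{simple2}
\end{align}
For example, if all ratios are at least $3$, it is enough that $4\%$ of the contacts of each group be internal.

\section{Equilibria and Their Stability}\label{equilibria}

The case in which $s(-D^k+B^k)\le0$ for some $k$ is covered by \cite{Liu16,Liu19}. Otherwise $\bar x^1,\bar x^2\gg\0$, and we define the \emph{invasion rates}
$$\sigma^1=s\left(-D^1+(I-\bar X^2)B^1\right),\qquad \sigma^2=s\left(-D^2+(I-\bar X^1)B^2\right).$$
At $(\bar x^1,\0)$ the matrix \eqref{jacob} is block triangular. Its first diagonal block maps $\bar x^1$ to a negative vector and is therefore Hurwitz. Hence $J(\bar x^1,\0)$ is Hurwitz if and only if $\sigma^2<0$, and likewise with the viruses exchanged. Our main result turns this local information into a global classification.

\begin{theorem}\label{main}
Suppose that Assumption~\ref{shared} holds, that $s(-D^k+B^k)>0$ for $k\in[2]$, and that $r^1\ne r^2$. Suppose also that Assumption~\ref{within} holds, or else that $r^1>r^2$ or $r^2>r^1$. Then exactly one of the following occurs.
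\begin{itemize}
\item[(i)] $\sigma^1>0\ge\sigma^2$. There is no coexisting equilibrium, and $(\bar x^1,\0)$ is asymptotically stable with domain of attraction $\{x\in\D\mid x^1\ne\0\}$.
\item[(ii)] $\sigma^2>0\ge\sigma^1$. There is no coexisting equilibrium, and $(\0,\bar x^2)$ is asymptotically stable with domain of attraction $\{x\in\D\mid x^2\ne\0\}$.
\item[(iii)] $\sigma^1>0$ and $\sigma^2>0$. There is exactly one coexisting equilibrium. Its Jacobian is Hurwitz, and its domain of attraction is $\{x\in\D\mid x^1\ne\0,\ x^2\ne\0\}$.
\end{itemize}
\end{theorem}

The alternative with ordered ratios contains the setting of \cite[Theorem 6]{Liu16}. Global exclusion is known in that case \cite{YAL}, and we include it for completeness. The new content is the alternative with Assumption~\ref{within}. It rests on two propositions.

\begin{proposition}\label{stable}
Suppose that Assumptions~\ref{shared} and~\ref{within} hold and that $r^1\ne r^2$. Then the Jacobian at every coexisting equilibrium is Hurwitz.
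\end{proposition}

\begin{proposition}\label{invade}
Suppose that Assumptions~\ref{shared} and~\ref{within} hold, that $r^1\ne r^2$, and that $\bar x^1,\bar x^2\gg\0$. Then $\max\{\sigma^1,\sigma^2\}>0$.
\end{proposition}

Both proofs separate the internal contacts from the others. Assumption~\ref{within} forces $a_{ii}>0$, so we may define an irreducible nonnegative matrix $C$ by $c_{ii}=0$ and $c_{ij}=a_{ij}/a_{ii}$ for $j\ne i$. For $z\ll\1$, put
$$\lambda^k_i(z)=\frac1{a_{ii}r^k_i(1-z_i)}-1.$$
Then, for every vector $y$,
\begin{equation}\label{convert}
(1-z_i)r^k_i(Ay)_i=\frac{y_i+(Cy)_i}{1+\lambda^k_i(z)}.
\end{equation}
In particular, $(Cx^k)_i=\lambda^k_i(z)x^k_i$ at an equilibrium. If $z$ is the total of a nonzero equilibrium, then Lemma~\ref{floor} and \eqref{cond} give $a_{ii}r^k_i\ge(1-z_i)/(1+z_i)^2$, that is,
\begin{equation}\label{bound}
\lambda^k_i(z)\le\frac{4z_i}{(1-z_i)^2},\qquad i\in[n],\ k\in[2].
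\end{equation}

{\em Proof of Proposition~\ref{stable}:}
Let $(u,v)$ be a coexisting equilibrium and $z=u+v$. Put $\lambda_i=\lambda^1_i(z)$ and $\mu_i=\lambda^2_i(z)$. Then
\begin{equation}\label{equil}
(Cu)_i=\lambda_iu_i,\qquad (Cv)_i=\mu_iv_i,
\end{equation}
so $\lambda_i,\mu_i>0$. Assume that $s(M(u,v))\ge0$. We will deduce that $r^1=r^2$.

By Lemma~\ref{pf}(a), there are $\phi,\psi\gg\0$ such that $M(u,v)$ maps $(\phi,\psi)$ to a nonnegative vector. Set $h_i=(\phi_i-\psi_i)/(1-z_i)$. Since $r^1_i(Au)_i=u_i/(1-z_i)$ and $r^2_i(Av)_i=v_i/(1-z_i)$, this means that
$$(1-z_i)r^1_i(A\phi)_i\ge\phi_i+u_ih_i,\qquad (1-z_i)r^2_i(A\psi)_i\ge\psi_i-v_ih_i.$$
By \eqref{convert},
\begin{equation}\label{lin}
(C\phi)_i\ge\lambda_i\phi_i+(1+\lambda_i)u_ih_i,\qquad (C\psi)_i\ge\mu_i\psi_i-(1+\mu_i)v_ih_i.
\end{equation}

Attach to each group the polynomial
$$g_i(\theta)=(1-\theta)^2u_i+\theta^2v_i-(1-\theta)\phi_i-\theta\psi_i.$$
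Multiply $(\phi,\psi)$ by the largest constant for which all $g_i$ are nonnegative on $[0,1]$. Call $i$ \emph{tight} if $g_i$ then vanishes at some $\tau\in[0,1]$. At least one group is tight.

Fix a tight group $i$, and omit the subscript $i$ from its scalar quantities. If $\tau=0$, then $\phi=u$ and $g_i'(0)=-u-\psi<0$, which is impossible. If $\tau=1$, then $\psi=v$ and $g_i'(1)=v+\phi>0$, which is also impossible. Hence $\tau\in(0,1)$ is a double root, and $g_i(\theta)=z(\theta-\tau)^2$. Put
$$p=\frac uz,\qquad q=\frac vz=1-p,\qquad K=\frac z{1-z}.$$
Evaluating $g_i$ at $0$ and $1$ gives
\begin{equation}\label{tight}
\phi=z(p-\tau^2),\qquad \psi=z\left(q-(1-\tau)^2\right),\qquad h=2K(p-\tau),
\end{equation}
and \eqref{bound} reads $\lambda,\mu\le4K(1+K)$.

Now sum the polynomials of the neighbors of $i$. By \eqref{equil} and \eqref{lin}, for $\theta\in[0,1]$,
$$\sum_jc_{ij}g_j(\theta)\le(1-\theta)^2\lambda u+\theta^2\mu v-(1-\theta)\left[\lambda\phi+(1+\lambda)uh\right]-\theta\left[\mu\psi-(1+\mu)vh\right].$$
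Substituting \eqref{tight} for $\phi$ and $\psi$, we obtain
\begin{equation}\label{key}
0\le\frac1z\sum_jc_{ij}g_j(\theta)\le G(\theta),\qquad\theta\in[0,1],
\end{equation}
where
$$G(\theta)=\lambda(1-\theta)\left[\tau^2-p(\theta+h)\right]+\mu\theta\left[(1-\tau)^2-q(1-\theta-h)\right]-h(p-\theta).$$

We claim that $\tau=p$. Suppose that $\tau<p$, so that $h>0$. From $G(0)=\lambda(\tau^2-ph)-ph\ge0$ we get $\tau^2>ph$. Therefore
$$\theta_0=\frac{\tau^2}p-h$$
lies in $(0,\tau)$. At $\theta_0$, the first bracket in $G$ vanishes and the second equals $(1-\tau)^2-q(1-\tau^2/p)=(p-\tau)^2/p$. Moreover, $p-\theta_0=(p-\tau)(p+\tau+2Kp)/p$. Hence
$$G(\theta_0)=\frac{(p-\tau)^2}p\left[\mu\theta_0-2K(p+\tau)-4K^2p\right].$$
This is negative, because $\mu\theta_0<4K(1+K)\tau<2K(p+\tau)+4K^2p$, and so it contradicts \eqref{key}. The expression for $G$ is unchanged by the substitution
$$(p,q,\lambda,\mu,\tau,\theta,h)\mapsto(q,p,\mu,\lambda,1-\tau,1-\theta,-h),$$
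which exchanges the viruses. Thus $\tau>p$ is impossible as well, and the claim is proved.

With $\tau=p$ we have $h=0$ and
$$G(\theta)=(p-\theta)\left[\lambda p(1-\theta)-\mu q\theta\right].$$
This polynomial is nonnegative on $[0,1]$ and vanishes at the interior point $p$, so $0=G'(p)=pq(\mu-\lambda)$. Hence $\lambda=\mu$, which means $r^1_i=r^2_i$. Furthermore, \eqref{key} at $\theta=p$ shows that every $j$ with $c_{ij}>0$ is tight. Since $C$ is irreducible, all groups are tight, and therefore $r^1=r^2$.
\qed

{\em Proof of Proposition~\ref{invade}:}
Assume that $\sigma^1\le0$ and $\sigma^2\le0$. This time put $u=\bar x^1$, $v=\bar x^2$, $\lambda_i=\lambda^1_i(v)$ and $\mu_i=\lambda^2_i(u)$. By Lemma~\ref{pf}(a) and \eqref{convert}, there are $\xi,\eta\gg\0$ with
$$(C\xi)_i\le\lambda_i\xi_i,\qquad (C\eta)_i\le\mu_i\eta_i.$$
In particular, $\lambda_i,\mu_i>0$. Let $\gamma_i=\sqrt{\lambda_i\mu_i}$ and $\zeta_i=\sqrt{\xi_i\eta_i}$. The Cauchy--Schwarz inequality gives $(C\zeta)_i\le\gamma_i\zeta_i$, and so
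\begin{equation}\label{sub}
s\left(C-\diag(\gamma)\right)\le0.
\end{equation}
Applying \eqref{bound} to the equilibria $(\0,v)$ and $(u,\0)$ yields
\begin{equation}\label{gam}
\gamma_i\le\frac{4\sqrt{u_iv_i}}{(1-u_i)(1-v_i)}.
\end{equation}

Let $\omega_i=(1-v_i)/(1-u_i)$. The equilibrium equations for $u$ and $v$ can be written as
$$(Cu)_i=\left((1+\lambda_i)\omega_i-1\right)u_i,\qquad (Cv)_i=\left(\frac{1+\mu_i}{\omega_i}-1\right)v_i.$$
Their sum is
$$\left(C(u+v)\right)_i=\lambda_i\omega_iu_i+\frac{\mu_iv_i}{\omega_i}+\frac{(u_i-v_i)^2}{(1-u_i)(1-v_i)}.$$
The first two terms add up to at least $2\gamma_i\sqrt{u_iv_i}$. Using \eqref{gam}, we find
\begin{align*}
\left(C(u+v)\right)_i-\gamma_i(u_i+v_i)
&\ge\left(\sqrt{u_i}-\sqrt{v_i}\right)^2\left[\frac{(\sqrt{u_i}+\sqrt{v_i})^2}{(1-u_i)(1-v_i)}-\gamma_i\right]\\
&\ge\frac{(\sqrt{u_i}-\sqrt{v_i})^4}{(1-u_i)(1-v_i)}.
\end{align*}
If $u\ne v$, this contradicts \eqref{sub} by Lemma~\ref{pf}(b). So $\bar x^1=\bar x^2$. Since $r^k_i=\bar x^k_i/\big((1-\bar x^k_i)(A\bar x^k)_i\big)$, it follows that $r^1=r^2$, contrary to the hypothesis.
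\qed

The rest of the argument uses standard ideas from monotone systems theory \cite{Smith}.

{\em Proof of Theorem~\ref{main}:}
We first show that one of the three sign patterns holds, and that the first two admit no coexisting equilibrium.

Suppose that $r^1>r^2$. At an equilibrium with $x^2\gg\0$ we have $(-D^1+(I-Z)B^1)x^2>\0$, and so $s(-D^1+(I-Z)B^1)>0$. This excludes $x^1\gg\0$, and it gives $\sigma^1>0$. Similarly, $(-D^2+(I-\bar X^1)B^2)\bar x^1<\0$ gives $\sigma^2<0$. The case $r^2>r^1$ is symmetric.

Suppose instead that Assumption~\ref{within} holds. Proposition~\ref{invade} leaves only the three stated sign patterns. Assume that $\sigma^2\le0$ and that a coexisting equilibrium exists. Multiply $B^1$ by a factor slightly larger than $1$. The relation $r^1\ne r^2$ persists, and so does Assumption~\ref{within}, by Lemma~\ref{floor}. By Proposition~\ref{stable} and the implicit function theorem, the new system has a coexisting equilibrium $\tilde x$. The vector $\bar x^1$ changes and does not decrease, so $\sigma^2<0$ in the new system by Lemma~\ref{pf}(c). Applying its flow to $\tilde x\preceq(\1,\0)$ gives $\tilde x\preceq(\bar x^1,\0)$. Each equilibrium between these two is either coexisting or equal to $(\bar x^1,\0)$, and hence has a Hurwitz Jacobian. This contradicts Lemma~\ref{mono}(c). The case $\sigma^1\le0$ is symmetric.

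Next we construct lower bounds for trajectories when $\sigma^1>0$. Let $\xi\gg\0$ be an eigenvector of $-D^1+(I-\bar X^2)B^1$ for $\sigma^1$, and let $y_\varepsilon=(\varepsilon\xi,(1+\kappa)\bar x^2)$. With $E=\kappa\bar X^2+\varepsilon\diag(\xi)$,
$$f(y_\varepsilon)=\left(\varepsilon(\sigma^1\xi-EB^1\xi),\ -(1+\kappa)EB^2\bar x^2\right).$$
Fix $\kappa>0$ so small that $y_\varepsilon\in\D$ and $f(y_\varepsilon)\succeq(\0,\0)$ for all small $\varepsilon>0$. By Lemma~\ref{mono}(a), the trajectory from $y_\varepsilon$ converges to an equilibrium whose first component is strictly positive. Now let $x(t)$ be any trajectory with $x^1(0)\ne\0$. Comparison with the trajectory from $(\0,\1)$ gives $x^2(T)\le(1+\kappa)\bar x^2$ for all large $T$. Also $x^1(T)\gg\0$. Hence, for every large $T$,
\begin{equation}\label{barrier}
x(T)\succeq y_\varepsilon\quad\text{for all sufficiently small }\varepsilon>0.
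\end{equation}
When $\sigma^2>0$, exchanging the viruses gives upper bounds, whose trajectories converge to equilibria with strictly positive second component.

In case (i), the trajectory from $y_\varepsilon$ must converge to $(\bar x^1,\0)$. So does the trajectory from $(\1,\0)$, the largest point of $\D$. All trajectories starting in $\{x\in\D\mid x\succeq y_\varepsilon\}$ therefore converge to $(\bar x^1,\0)$, uniformly in the initial state. For small $\varepsilon$ this set is a neighborhood of $(\bar x^1,\0)$ in $\D$, so uniform convergence and continuous dependence on initial states give stability. By \eqref{barrier}, every trajectory with $x^1(0)\ne\0$ is attracted. No other is, because the set $x^1=\0$ is invariant. Case (ii) is symmetric.

In case (iii), take any two trajectories in which both viruses are present. At a large time, both lie between a common lower bound and a common upper bound of the above kind. The trajectories from these bounds converge to equilibria $x_-\preceq x_+$ with $x_-^1\gg\0$ and $x_+^2\gg\0$. Every equilibrium between $x_-$ and $x_+$, endpoints included, is then coexisting. Proposition~\ref{stable} and Lemma~\ref{mono}(c) give $x_-=x_+$. Thus the two trajectories converge to the same coexisting equilibrium. This proves existence, uniqueness and attraction, and the Jacobian is Hurwitz by Proposition~\ref{stable}.
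\qed

\begin{remark}
{\rm All three cases occur with unordered ratios. Cases (i) and (ii) arise by perturbing ordered ratios that agree in one group, with \eqref{simple1} strict. Under the hypotheses of the theorem, case (iii) holds whenever a symmetry of $A$ exchanges the rates of the two viruses, since then $\sigma^1=\sigma^2$.}
\end{remark}

The exclusion statement carries over by comparison to some systems with two different graphs.

\begin{corollary}\label{compare}
Consider a system that satisfies the hypotheses of Theorem~\ref{main} and has $\sigma^2\le0$. Replace $B^1$ and $B^2$ by any irreducible nonnegative matrices $\hat B^1\ge B^1$ and $\hat B^2\le B^2$. Then every trajectory of the new system with $x^1(0)\ne\0$ converges to its nonzero equilibrium with $x^2=\0$.
\end{corollary}

{\em Proof:}
The new vector field satisfies $\hat f\succeq f$ on $\D$. Iterating the Euler maps as in Lemma~\ref{mono} shows that trajectories with the same initial state satisfy $\hat x(t)\succeq x(t)$. Since $x(t)\to(\bar x^1,\0)$, the limit set of $\hat x(t)$ is a compact invariant subset of $\{x^1\gg\0,\ x^2=\0\}$. By the asymptotic stability in Lemma~\ref{single}, the nonzero single-virus equilibrium attracts this set uniformly, and so is its only point.
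\qed

\section{Sharpness of the Threshold}\label{sharp}

An individual system may obey the classification without satisfying Assumption~\ref{within}. We now show that the assumption cannot be relaxed as a condition valid on all networks. For $\alpha\in(0,1)$ and $R>1$, let $\mathcal S(\alpha,R)$ be the class of all systems, of any size, that satisfy Assumption~\ref{shared} with $r^1\ne r^2$ and with $a_{ii}\ge\alpha$ and $r^k_i\ge R$ for all $i,k$. In these systems each virus persists alone, because $(-D^k+B^k)\1\gg\0$.

\begin{theorem}\label{threshold}
The conclusion of Theorem~\ref{main} holds for every system in $\mathcal S(\alpha,R)$ if and only if
$$\alpha(2R-1)^2\ge1.$$
If $\alpha(2R-1)^2<1$, then $\mathcal S(\alpha,R)$ contains systems with $\sigma^1<0$ and $\sigma^2<0$, as well as systems with arbitrarily many locally exponentially stable coexisting equilibria. In both, all healing rates can be taken equal to $1$ and all ratios arbitrarily close to $R$.
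\end{theorem}

The examples are perturbations of two identical viruses, and the following lemma reduces their construction to an inequality between variances. For $y\in\R^n$, let
$$V_i(y)=\sum_ja_{ij}y_j^2-(Ay)_i^2$$
be the variance of $y$ under the $i$th row of $A$.

\begin{lemma}\label{second}
Let $A$ be irreducible and doubly stochastic, let $R>1$, and put $b=2R-1$. For some $y\in\R^n$, set $d=(y-Ay)/(b-1)$ and $u=y+d$, and suppose that
$$Q=\sum_i\left(V_i(u)-V_i(d)\right)<0.$$
Then there are $r^1,r^2$ arbitrarily close to $R\1$ for which the system with contact matrix $A$ and unit healing rates has $\sigma^1<0$ and $\sigma^2<0$.
\end{lemma}

{\em Proof:}
For small $\varepsilon\ne0$, define
$$\bar x^1=\Big(1-\frac1R\Big)(\1+\varepsilon d),\qquad \bar x^2=\Big(1-\frac1R\Big)(\1-\varepsilon d),\qquad r^k_i=\frac{\bar x^k_i}{(1-\bar x^k_i)(A\bar x^k)_i}.$$
Then $\bar x^k=e(r^k)$ by Lemma~\ref{single}, and $r^k\to R\1$ as $\varepsilon\to0$. We have $\sigma^1=s(-I+\diag(m)A)$, where
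$$m_i=(1-\bar x^2_i)r^1_i=\frac{1+\varepsilon(R-1)d_i}{1-\varepsilon(R-1)d_i}\cdot\frac{1+\varepsilon d_i}{1+\varepsilon(Ad)_i}.$$
Take $\xi_i=\exp(\varepsilon u_i+\varepsilon^2v_i)$, with a vector $v$ independent of $\varepsilon$ to be chosen. Taylor expansion gives
\begin{align*}
\log m_i&=\varepsilon\left(bd_i-(Ad)_i\right)-\tfrac12\varepsilon^2\left(d_i^2-(Ad)_i^2\right)+O(|\varepsilon|^3),\\
\log(A\xi)_i&=\varepsilon(Au)_i+\varepsilon^2\left((Av)_i+\tfrac12V_i(u)\right)+O(|\varepsilon|^3).
\end{align*}
Since $u-Au=bd-Ad$, the first-order terms cancel in
$$\log\frac{m_i(A\xi)_i}{\xi_i}=\varepsilon^2\left[\tfrac12\left(V_i(u)-d_i^2+(Ad)_i^2\right)+(Av)_i-v_i\right]+O(|\varepsilon|^3).$$
Because $A$ is doubly stochastic, the brackets sum to $Q/2$. Because it is also irreducible, the range of $A-I$ consists of all vectors with zero sum. We can therefore choose $v$ so that every bracket equals $Q/(2n)<0$. Then $\diag(m)A\xi\ll\xi$, and hence $\sigma^1<0$, for all small $\varepsilon$ of either sign. Changing the sign of $\varepsilon$ exchanges the viruses, so $\sigma^2<0$ too.
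\qed

{\em Proof of Theorem~\ref{threshold}:}
If $\alpha(2R-1)^2\ge1$, then \eqref{simple2} holds and Theorem~\ref{main} applies. Suppose that $\alpha(2R-1)^2<1$. Choose $R'>R$, as close to $R$ as desired, such that $b=2R'-1$ satisfies $\alpha b^2<1$.

Let $\ell\ge5$, and label $n=2\ell$ groups by the pairs $(j,\nu)$ with $j\in[\ell]$ and $\nu=\pm1$. Let the row of $A$ indexed by $(j,\nu)$ place the weights
$$\alpha\ \text{ on }(j,\nu),\qquad \frac{b+1}{2b}-\alpha\ \text{ on }(j-\nu,\nu),\qquad \frac{b-1}{2b}\ \text{ on }(j-\nu,-\nu).$$
Here $(0,\nu)$ stands for $(1,-\nu)$, $(\ell+1,\nu)$ stands for $(\ell,-\nu)$, and weights on the same group are added. The three weights are positive and sum to $1$. The map $(j,\nu)\mapsto(j-\nu,\nu)$ is a cyclic permutation of all the groups, and $(j,\nu)\mapsto(j-\nu,-\nu)$ is an involution. Hence $A$ is irreducible and doubly stochastic, with diagonal entries at least $\alpha$.

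Define
$$y_{(j,\nu)}=hj-\nu,\qquad h=\frac{b-b^{-1}}{1-\alpha},$$
and let $d$ and $u$ be as in Lemma~\ref{second}. For $2\le j\le\ell-1$, the two coordinates of the label have means $j-(1-\alpha)\nu$ and $\nu/b$ under row $(j,\nu)$. For these $j$ we thus get
$$(Ay)_{(j,\nu)}=hj-b\nu,\qquad d_{(j,\nu)}=\nu,\qquad u_{(j,\nu)}=hj.$$
It follows that, for $3\le j\le\ell-2$,
$$V_{(j,\nu)}(u)-V_{(j,\nu)}(d)=\alpha(1-\alpha)h^2-(1-b^{-2})=\frac{(1-b^{-2})(\alpha b^2-1)}{1-\alpha}<0.$$
The vector $y$ changes by at most $h+2$ along any arc. Hence the entries of $d$ and the changes of $u$ along arcs are bounded independently of $\ell$, and so is the contribution of the remaining eight groups to $Q$. Thus $Q<0$ for large $\ell$. Lemma~\ref{second}, applied with $R'$, gives a system with all ratios at least $R$ and $\sigma^1,\sigma^2<0$. It has $r^1\ne r^2$, since equal ratios give $\sigma^1=\sigma^2=0$. So it belongs to $\mathcal S(\alpha,R)$.

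To obtain many stable equilibria we couple copies weakly, as in \cite{AY}. Take $N$ disjoint copies of this system, with block diagonal contact matrix $A_0$. Choosing the surviving virus in each copy gives $2^N$ nonzero equilibria with Hurwitz Jacobians. Keep the rates $\beta^k_i,\delta^k_i$ and replace $A_0$ by
$$(1-\theta)A_0+\theta\left(\alpha I+(1-\alpha)P\right),$$
where $P$ is the matrix of a cyclic permutation of all groups and $\theta>0$ is small. The resulting system is in $\mathcal S(\alpha,R)$. Each of the $2^N$ equilibria continues to a nearby zero of the new vector field with Hurwitz Jacobian. A quadratic Lyapunov function for the unperturbed Jacobian shows that this zero attracts a ball independent of $\theta$ around the unperturbed equilibrium. The ball meets $\D$, which is closed and positively invariant, so the zero lies in $\D$. Only two nonzero equilibria are not coexisting, which leaves at least $2^N-2$ stable coexisting ones.
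\qed

\begin{remark}
{\rm The right side of \eqref{cond} is optimal at every prevalence level. Given $w_0\in(0,1)$ and $0<\eta<(1-w_0)/(1+w_0)^2$, take $R=1/(1-w_0)$ and $\alpha=\eta/R$. Theorem~\ref{threshold} and Lemma~\ref{floor} give bistable systems with $\beta^k_{ii}/\delta^k_i\ge\eta$ for all $i,k$ and with $w$ arbitrarily close to $w_0\1$. Letting $w_0\to0$ shows that \eqref{simple1} cannot be replaced by $\beta^k_{ii}\ge\eta\delta^k_i$ for any $\eta<1$. As for Assumption~\ref{shared}, the numerical example in \cite[Section 2.4]{AY} has two different contact matrices, satisfies \eqref{simple1}, and has four stable equilibria.}
\end{remark}

\section{Sensitivity}\label{sense}

Theorem 9 of \cite{Liu16} describes how an epidemic state with one surviving virus responds to the rates. For undirected graphs with homogeneous rates, the response of coexisting equilibria is studied in \cite{DHE}. Proposition~\ref{stable} allows the argument of \cite{Liu16} to be applied to the coexisting equilibrium, one group at a time.

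\begin{corollary}\label{change}
In case (iii) of Theorem~\ref{main}, the coexisting equilibrium $\tilde x$ continues smoothly under small changes of the rates. For every $i\in[n]$, each entry of $\tilde x^1$ has a positive derivative with respect to $\beta^1_i$ and $\delta^2_i$, and a negative derivative with respect to $\beta^2_i$ and $\delta^1_i$. The entries of $\tilde x^2$ have derivatives of the opposite signs.
\end{corollary}

{\em Proof:}
The matrix $M(\tilde x)$ is irreducible, Metzler and Hurwitz, so $-M(\tilde x)^{-1}\gg0$ by Lemma~\ref{pf}(d). For any one of the rates, say $\chi$, the implicit function theorem gives
$$\Sigma\,\frac{\partial\tilde x}{\partial\chi}=-M(\tilde x)^{-1}\,\Sigma\,\frac{\partial f}{\partial\chi}.$$
The vector $\Sigma\,\partial f/\partial\chi$ has exactly one nonzero entry. That entry is positive for $\chi=\beta^1_i,\delta^2_i$ and negative for $\chi=\beta^2_i,\delta^1_i$.
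\qed

\section{Conclusion}

For two viruses that share a directed contact network, persist separately, and have distinct vectors of ratios, we have shown that the within-group bound \eqref{cond} makes the invasion test decisive. The outcome is then the same for all initial states containing both viruses. The bound is optimal over all networks, and below the curve $\alpha(2R-1)^2=1$ there is no limit on the number of stable equilibria. Our extremal networks are directed and large, so a weaker bound may suffice for undirected networks or for a fixed number of groups. We have not classified systems with two unrelated contact matrices, or with three or more viruses.

\begin{thebibliography}{99}

\bibitem{LY} A. Lajmanovich and J. A. Yorke. A deterministic model for gonorrhea in a nonhomogeneous population. {\em Mathematical Biosciences}, 28:221--236, 1976.

\bibitem{CHL} C. Castillo-Chavez, W. Huang, and J. Li. Competitive exclusion and coexistence of multiple strains in an SIS STD model. {\em SIAM Journal on Applied Mathematics}, 59:1790--1811, 1999.

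\bibitem{PBRF} B. A. Prakash, A. Beutel, R. Rosenfeld, and C. Faloutsos. Winner takes all: competing viruses or ideas on fair-play networks. In {\em Proceedings of the 21st International Conference on World Wide Web}, 2012.

\bibitem{SS} F. D. Sahneh and C. Scoglio. Competitive epidemic spreading over arbitrary multilayer networks. {\em Physical Review E}, 89:062817, 2014.

\bibitem{Liu16} J. Liu, P. E. Par\'e, A. Nedi\'c, C. Y. Tang, C. L. Beck, and T. Ba\c sar. On the analysis of a continuous-time bi-virus model. arXiv:1603.04098, 2016.

\bibitem{Liu19} J. Liu, P. E. Par\'e, A. Nedi\'c, C. Y. Tang, C. L. Beck, and T. Ba\c sar. Analysis and control of a continuous-time bi-virus model. {\em IEEE Transactions on Automatic Control}, 64:4891--4906, 2019.

\bibitem{SMX} A. Santos, J. M. F. Moura, and J. M. F. Xavier. Bi-virus SIS epidemics over networks: qualitative analysis. {\em IEEE Transactions on Network Science and Engineering}, 2:17--29, 2015.

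\bibitem{DME} V. Doshi, S. Mallick, and D. Y. Eun. Competing epidemics on graphs -- global convergence and coexistence. In {\em Proceedings of IEEE INFOCOM}, 2021.

\bibitem{YAL} M. Ye, B. D. O. Anderson, and J. Liu. Convergence and equilibria analysis of a networked bivirus epidemic model. {\em SIAM Journal on Control and Optimization}, 60:S323--S346, 2022.

\bibitem{JGPSJ} A. Janson, S. Gracy, P. E. Par\'e, H. Sandberg, and K. H. Johansson. Competitive networked bi-virus spread: existence of coexistence equilibria. {\em Mathematical Biosciences}, 2024.

\bibitem{AY} B. D. O. Anderson and M. Ye. Equilibria analysis of a networked bivirus epidemic model using Poincar\'e--Hopf and manifold theory. {\em SIAM Journal on Applied Dynamical Systems}, 22, 2023. arXiv:2210.11044.

\bibitem{HN} X. He and W.-M. Ni. Global dynamics of the Lotka--Volterra competition-diffusion system: diffusion and spatial heterogeneity I. {\em Communications on Pure and Applied Mathematics}, 69:981--1014, 2016.

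\bibitem{CSSW} S. Chen, J. Shi, Z. Shuai, and Y. Wu. Global dynamics of a Lotka--Volterra competition patch model. {\em Nonlinearity}, 35:817--842, 2022.

\bibitem{BL} X. Bai and F. Li. Global dynamics of competition models with nonsymmetric nonlocal dispersals when one diffusion rate is small. arXiv:1810.07402, 2018.

\bibitem{Campbell} R. B. Campbell. Uniqueness of polymorphic equilibria under soft selection. {\em Theoretical Population Biology}, 24:295--301, 1983.

\bibitem{BP} A. Berman and R. J. Plemmons. {\em Nonnegative Matrices in the Mathematical Sciences}. SIAM, 1994.

\bibitem{Smith} H. L. Smith. {\em Monotone Dynamical Systems: An Introduction to the Theory of Competitive and Cooperative Systems}. American Mathematical Society, 1995.

\bibitem{DH} E. N. Dancer and P. Hess. Stability of fixed points for order-preserving discrete-time dynamical systems. {\em Journal f\"ur die reine und angewandte Mathematik}, 419:125--139, 1991.

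\bibitem{Amann} H. Amann. Fixed point equations and nonlinear eigenvalue problems in ordered Banach spaces. {\em SIAM Review}, 18:620--709, 1976.

\bibitem{DHE} V. Doshi, J. Hu, and D. Y. Eun. Bi-SIS epidemics on graphs -- quantitative analysis of coexistence equilibria. arXiv:2209.07304, 2022.

\end{thebibliography}

\end{document}
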